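# A short convergence proof for the projected gradient method with quasi-convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Bello Cruz and Lucambio Pérez. The projected gradient method, with an Armijo search along the feasible direction and gradient stepsizes in a compact subinterval of $(0,\infty)$, is applied to a continuously differentiable quasi-convex function on a closed convex subset of $\mathbb{R}^n$. Unless it stops at a stationary point, its iterates either converge to a stationary point, or tend to infinity while the function values decrease to an unattained infimum. The proof uses one inequality for rejected steps and one for accepted steps. It does not need the general theorem on stationarity of cluster points. A small addition shows that it suffices for the gradient stepsizes to be positive, bounded and nonsummable.

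**Keywords:** Armijo search, Projected gradient method, Quasi-convex function.

**Mathematics Subject Classification:** 90C26, 90C30, 65K05.

## 1 Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable. We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$

A point $\bar x\in C$ is *stationary* if $\langle\nabla f(\bar x),y-\bar x\rangle\ge0$ for every $y\in C$. The function $f$ is *quasi-convex* if its maximum over any segment is attained at an endpoint.

Bello Cruz and Lucambio Pérez [3, Theorem 1] determined how a projected gradient method behaves on (1) when $f$ is quasi-convex. They assume no Lipschitz condition, no boundedness of level sets and no existence of solutions. Our purpose is to prove their theorem more simply, under the same hypotheses.

### 1.1 The projected gradient method

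At an iterate $x^k$, the method projects $x^k-\beta_k\nabla f(x^k)$ onto $C$ and moves a fraction $\alpha_k$ of the way to the projected point. An Armijo search can be included in two ways.

a) Keep $\alpha_k=1$ and backtrack on $\beta_k$, as in [4] and, more generally, [7]. Every trial then costs a projection.

b) Prescribe $\beta_k$ and backtrack on $\alpha_k$. One projection then serves all the trials.

For convex problems that have solutions, convergence of the whole sequence was proved in [6] without constraints, and by Iusem [8] for both strategies. For quasi-convex $f$, the alternative between convergence and escape to infinity is due to Kiwiel and Murty [9] without constraints, to Wang and Xiu [12] for Strategy (a), and to [3] for Strategy (b). We treat Strategy (b).

The proof in [3] has three components: a distance estimate, a discussion of three cases, and the theorem that every cluster point is stationary, quoted from [8, Proposition 4]. The later treatments [1, 2], which allow inexact computations, also go through stationarity of cluster points, and they add the convergence theorem for quasi-Fejér sequences. The usual proofs of the cluster point theorem first deduce from the function values that a product of a stepsize and a slope tends to zero. They then extract further subsequences of stepsizes or directions, and argue separately according to which factor vanishes.

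Our main simplification is to remove that theorem. Only the limit of a convergent sequence has to be shown stationary, and this is easier. When the search backtracks, its last rejected point is $2x^{k+1}-x^k$, which has the same limit as $x^k$. The inequality that shows the search to be finite (Lemma 1) then shows that the search directions tend to zero, through the single bound (9). We do not use limits of stepsizes, continuity of the projection, or the quasi-Fejér theorem. In addition, the distance estimate reduces to one chain of inequalities, and the divergent case reduces to the observation that one set is empty.

The ingredients themselves are known. Lemma 2 is the quasi-convex case of [3, Lemma 2], with a shorter derivation. Its use to pass from a cluster point to a limit also follows [3], and has roots in [6, 8, 9]. Applying the mean value theorem at a rejected step is classical [5], and Salzo [11] relates Armijo tests to gradient differences in the convex setting. Taking limits in the projection inequality is standard, and appears for constant stepsizes in [1, Theorem 6]. Our contribution is the shorter route through these ingredients, every step of which is proved below.

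## 2 Preliminary materials

Let $P_C$ be the orthogonal projection onto $C$. We need two textbook facts, each of which expresses the sign of a derivative at the end of a segment.

First, if $z\in\mathbb{R}^n$ and $p=P_C(z)$, then

$$\langle z-p,\,y-p\rangle\le0\qquad\text{for all }y\in C, \tag{2}$$

because $t\mapsto\|z-p-t(y-p)\|^2$ attains its minimum over $[0,1]$ at $t=0$.

Second, if $f$ is quasi-convex, then

$$f(y)\le f(x)\quad\Longrightarrow\quad\langle\nabla f(x),\,y-x\rangle\le0, \tag{3}$$

because $t\mapsto f(x+t(y-x))$ then attains its maximum over $[0,1]$ at $t=0$.

## 3 Statement of Algorithm A

Fix $\delta\in(0,1)$ and numbers $\beta_k\in[\hat\beta,\tilde\beta]$, where $0<\hat\beta\le\tilde\beta$. The method of [3] is the following.

**Algorithm A**

**Initialization:** Choose $x^0\in C$.

**Iterative step:** Put

$$g^k=\nabla f(x^k),\qquad p^k=P_C(x^k-\beta_kg^k),\qquad d^k=p^k-x^k.$$

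Stop if $d^k=0$. Otherwise, let $\alpha_k$ be the first $t$ in the list $1,\frac12,\frac14,\dots$ that satisfies

$$f(x^k+td^k)\le f(x^k)+\delta t\langle g^k,d^k\rangle, \tag{4}$$

and put $x^{k+1}=x^k+\alpha_kd^k$.

Suppose that the algorithm has reached $x^k\in C$. Inequality (2) with $z=x^k-\beta_kg^k$ reads

$$\langle d^k,\,p^k-y\rangle\le\beta_k\langle g^k,\,y-p^k\rangle\qquad\text{for all }y\in C. \tag{5}$$

If the algorithm stops, then $p^k=x^k$, and (5) says that $x^k$ is stationary. In any case, the choice $y=x^k$ gives

$$\|d^k\|^2\le-\beta_k\langle g^k,d^k\rangle. \tag{6}$$

The first of our two inequalities concerns rejected steps.

**Lemma 1.** *Let $x^k\in C$ and $d^k\neq0$. If $t>0$ violates (4), then there is a point $\xi$ on the segment $[x^k,\,x^k+td^k]$ such that*

$$(1-\delta)\|d^k\|\le\beta_k\|\nabla f(\xi)-\nabla f(x^k)\|.$$

*Proof.* Since (4) fails, the mean value theorem gives $\xi$ on the segment with $\langle\nabla f(\xi),d^k\rangle>\delta\langle g^k,d^k\rangle$. Together with (6), this yields

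$$(1-\delta)\|d^k\|^2\le\beta_k(\delta-1)\langle g^k,d^k\rangle<\beta_k\langle\nabla f(\xi)-g^k,\,d^k\rangle.$$

Apply the Cauchy–Schwarz inequality and divide by $\|d^k\|$. □

If every trial step were rejected, the corresponding points $\xi$ would tend to $x^k$, and Lemma 1 would force $d^k=0$. So the search is finite. Moreover, $x^{k+1}\in[x^k,p^k]\subset C$, and $f(x^{k+1})\le f(x^k)$ by (4) and (6). By induction, the algorithm is well defined, its iterates are feasible, and $\{f(x^k)\}$ is nonincreasing.

## 4 Convergence analysis

From now on, $\{x^k\}$ is an infinite sequence generated by Algorithm A, and $m=2\tilde\beta/\delta$. The second inequality concerns accepted steps.

**Lemma 2.** *If $f$ is quasi-convex, $y\in C$ and $f(y)\le f(x^k)$, then*

$$\|x^{k+1}-y\|^2+mf(x^{k+1})\le\|x^k-y\|^2+mf(x^k).$$

*Proof.* Expand the square using $x^{k+1}=x^k+\alpha_kd^k$, and substitute $x^k=p^k-d^k$:

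$$
\begin{aligned}
\|x^{k+1}-y\|^2-\|x^k-y\|^2
&=2\alpha_k\langle d^k,p^k-y\rangle-\alpha_k(2-\alpha_k)\|d^k\|^2\\
&\le2\alpha_k\beta_k\langle g^k,y-p^k\rangle&&\text{by (5) and }\alpha_k\le1\\
&\le-2\alpha_k\beta_k\langle g^k,d^k\rangle&&\text{by (3)}\\
&\le m\,\big(f(x^k)-f(x^{k+1})\big)&&\text{by (4) and }\beta_k\le\tilde\beta.
\end{aligned}\tag{7}
$$

□

We can now prove [3, Theorem 1].

**Theorem 1.** *Let $f$ be quasi-convex. Then one of the following holds:*

*i) $\{x^k\}$ converges to a stationary point;*

*ii) $\|x^k\|\to\infty$, problem (1) has no solution, and $f(x^k)\to\inf_Cf\in[-\infty,\infty)$.*

*Proof.* Let $T=\{y\in C: f(y)\le f(x^k)\text{ for all }k\}$. For $y\in T$, the quantity

$$V_k(y)=\|x^k-y\|^2+m\,\big(f(x^k)-f(y)\big) \tag{8}$$

is at least $\|x^k-y\|^2$, and it is nonincreasing in $k$ by Lemma 2.

If $\|x^k\|\to\infty$, then $T$ must therefore be empty. That is, for each $y\in C$ some iterate satisfies $f(x^k)<f(y)$. So no $y\in C$ solves (1), and the nonincreasing sequence $\{f(x^k)\}$ tends to $\inf_Cf$. This is (ii).

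Otherwise, $\{x^k\}$ has a cluster point $\bar x\in C$. It lies in $T$, since $f$ is continuous and $\{f(x^k)\}$ is nonincreasing. The monotone sequence $\{V_k(\bar x)\}$ has $0$ as a cluster point, so it tends to $0$. Hence $x^k\to\bar x$.

It remains to show that $\bar x$ is stationary. If $\alpha_k<1$, the step $2\alpha_k$ was rejected, and we let $\xi^k\in[x^k,\,2x^{k+1}-x^k]$ be the point given by Lemma 1. If $\alpha_k=1$, then $d^k=x^{k+1}-x^k$, and we put $\xi^k=x^k$. Then $\xi^k\to\bar x$, and

$$\|d^k\|\le\|x^{k+1}-x^k\|+\frac{\tilde\beta}{1-\delta}\,\|\nabla f(\xi^k)-\nabla f(x^k)\|\longrightarrow0. \tag{9}$$

In particular, $p^k\to\bar x$. Dividing (5) by $\beta_k\ge\hat\beta$ and letting $k\to\infty$ gives $0\le\langle\nabla f(\bar x),y-\bar x\rangle$ for every $y\in C$. This is (i). □

The consequences drawn in [3] follow at once. Recall that $f$ is *pseudo-convex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. Every pseudo-convex function on $\mathbb{R}^n$ is quasi-convex [10].

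**Corollary 1.** *If $f$ is quasi-convex and $T\ne\emptyset$, then $\{x^k\}$ converges to a stationary point. If $f$ is pseudo-convex, then (1) has a solution exactly when $\{x^k\}$ has a cluster point, and in that case $\{x^k\}$ converges to a solution.*

*Proof.* We saw that (ii) forces $T=\emptyset$, which gives the first claim. For pseudo-convex $f$, stationary points solve (1). So in case (i) the sequence converges to a solution, while in case (ii) there is neither a solution nor a cluster point. □

The lower bound $\hat\beta$ was used only for the last limit in the proof of Theorem 1, and it can be relaxed.

**Corollary 2.** *For quasi-convex $f$, Theorem 1 remains true if the condition $\beta_k\in[\hat\beta,\tilde\beta]$ is replaced by $0<\beta_k\le\tilde\beta$ and $\sum_k\beta_k=\infty$.*

*Proof.* As before, either (ii) holds, or $x^k$, $p^k$ and $\xi^k$ all tend to some $\bar x\in C$. We must show that $\bar x$ is stationary.

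If $\alpha_k<1$ infinitely often, Lemma 1 gives $d^k/\beta_k\to0$ along those indices, and we conclude from (5) as before.

Otherwise, $\alpha_k=1$ for all large $k$. Suppose that $\langle\nabla f(\bar x),y-\bar x\rangle=-c<0$ for some $y\in C$. The first inequality in (7) holds for every $y\in C$, and it gives $\|x^{k+1}-y\|^2\le\|x^k-y\|^2-c\beta_k$ for all large $k$. This contradicts $\sum_k\beta_k=\infty$. □

Nonsummability cannot be dropped. For $f(x)=x$ on $C=\mathbb{R}$, the iteration is $x^{k+1}=x^k-\beta_k$, which converges to a nonstationary point whenever $\sum_k\beta_k<\infty$.
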